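\documentclass[runningheads,a4paper,10pt]{llncs}
\usepackage[margin=2.84cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[most]{tcolorbox}

\begin{document}

\title{Strategic Contention Resolution with Acknowledgements Only:\\ Equilibria with Linear Expected Latency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strategic Contention Resolution with Acknowledgements Only}
\institute{}
\maketitle

\begin{abstract}
We study the contention game in which $n$ selfish players, who know $n$ and share a clock, each want to send one packet over one of $k$ collision channels. Feedback is \textit{acknowledgement-based}: a player learns only whether her own attempts succeed. The published anonymous equilibria for this feedback either involve at most five players or have infinite expected latency.

We show that for all $n\geq 2$ and $k\geq 1$, except possibly for three or four players on a single channel, there is an exact anonymous equilibrium with expected latency at most $1.67\,n/k+O(1)$. This is optimal up to a constant factor, even for a central scheduler. For $n\geq 5k$, all players moreover finish within $(e+o(1))n/k+O(\log\log n)$ slots with probability tending to $1$. The main step is a general theorem: for $n\geq 5k$, every framed Aloha protocol with frame lengths between $4$ and $n-1$ can be made an exact equilibrium by changing it only after an arbitrarily late time. Deviations are deterred by jams that are finite, but extremely long and improbable, so these are existence results rather than practical designs.

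\keywords{Contention resolution, Acknowledgement-based protocol, Multiple channels, Framed Aloha, Game theory}
\end{abstract}

\section{Introduction and Motivation}

Suppose that $n$ users, each holding one packet, share $k\leq n$ collision channels. If the users are obedient, framed Aloha delivers a packet in expected time $O(n/k)$, and it needs no feedback beyond the acknowledgement of one's own success. A selfish user, however, does better by transmitting in every slot. \textit{Strategic contention resolution} asks for protocols that no user wants to abandon. The protocols must be \textit{anonymous}, since with IDs a fixed queue solves the problem.

The published equilibria for acknowledgement-based feedback fall into two groups. Those in the first group have finite expected latency, and are called \textit{FIN-EQ}, but cover only very small games: two players on one channel \cite{CGNRS16}, up to four on two channels, and up to five on three channels \cite{CMS18}. Those in the second group serve many players quickly with high probability, but jam forever with positive probability \cite{CGNRS16,CMS18}. They are equilibria because every strategy has infinite expected latency against them.

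Christodoulou, Melissourgos and Spirakis \cite{CMS18} close their paper with two questions. Do acknowledgement-based FIN-EQ protocols exist on multiple channels for any number of players? And can a FIN-EQ protocol on multiple channels be \textit{efficient}, that is, deliver all packets in time $\Theta(n/k)$ with high probability? On a single channel, the existence of an acknowledgement-based FIN-EQ protocol for more than two players is the main question left open in \cite{CGNRS16}.

The difficulty is that no player ever observes a deviation, so nobody can be told to retaliate. On the other hand, a jam that also strikes obedient players must be in the interest of those who cause it.

\subsection{Our results}

We answer both questions of \cite{CMS18} positively, and the question of \cite{CGNRS16} for every $n\geq 5$. All the protocols below are anonymous and acknowledgement-based, and all equilibria are exact.

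\begin{enumerate}
\item For $k\geq 2$, a FIN-EQ protocol exists for every $n$ (Theorem~\ref{thm:exist}). This has a short fixed-point proof, but the resulting bound on the latency is exponential in $n/k$.
\item For $k\geq1$ and $n\geq 5k$, every framed Aloha protocol with frame lengths between $4$ and $n-1$ agrees with some FIN-EQ protocol for as many frames as we wish (Theorem~\ref{thm:main}). In this equilibrium the expected latency is finite after every history, including those of a player who has deviated.
\item For $n\geq 5k$, there is a FIN-EQ protocol with expected latency at most $1.67\,n/k+O(1)$ that finishes in $(e+o(1))n/k+O(\log\log n)$ slots with high probability (Theorem~\ref{thm:eff}). It is efficient whenever $k=O(n/\log\log n)$. The bound on the expected latency can be achieved for all $(n,k)$ other than $(3,1)$ and $(4,1)$, which remain open (Corollary~\ref{cor:all}).
\end{enumerate}

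At most $k$ players succeed in a slot, so even a central scheduler has average latency at least $n/(2k)$. Outside the two open cases, therefore, selfishness, anonymity and minimal feedback together cost only a constant factor in the best equilibrium. The construction also accommodates transmission costs (Corollary~\ref{cor:cost}).

The main idea is that a deviation can be punished without being observed. An obedient player transmits once per frame, so she spoils at most one transmission that would otherwise have been alone. Suppose that $n-1$ players are all pending after a frame, although two of them were alone among these $n-1$. Then the remaining player has cheated. Nobody knows this, because the evidence is spread over $n-1$ private histories.

We reserve a long interval, called a \textit{trial}, for such a tuple of histories. A player whose history matches an entry of the tuple may then follow a timetable attached to that entry. The $n-1$ timetables together jam every channel. If one of them is missing, the players leave at a rate that does not depend on the length of the trial. Trials can therefore be as long as deterrence requires. Two further devices complete the equilibrium: a checksum makes omitted transmissions leave evidence too, and enforced waiting equalizes the costs of all obedient behaviours.

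The construction uses the exact value of $n$, and we make no attempt to bound the lengths of the trials.

Section~\ref{sec:exist} proves the first result, Section~\ref{sec:main} the second, and Section~\ref{sec:eff} the third.

\subsection{Related work}

The contention game is due to Fiat, Mansour and Nadav \cite{FMN07}. For one channel with ternary feedback, where the number of pending players is always known, they obtain an efficient FIN-EQ protocol by placing a long jam after a deadline. The use of a rare and very long jam as a threat comes from their work. Christodoulou, Ligett and Pyrga \cite{CLP14} allow a cost $\kappa$ per transmission and obtain an approximate equilibrium of expected cost $\Theta(n+\kappa\log n)$ when collision multiplicities are announced. Our theorems do not imply results for these richer kinds of feedback, under which a deviator also knows more.

The closest works are \cite{CGNRS16,CGNRS17,CMS18}. Besides the protocols mentioned above, \cite{CGNRS16} shows that on one channel no age-based or backoff protocol is FIN-EQ. The three-player protocol of \cite{CGNRS17} has finite expected latency and uses jams of growing length to deter players who eventually transmit in every slot, but it is not an equilibrium. In \cite{CMS18} the model is extended to several channels, and it is argued that a slot in which everybody surely fails cannot be part of a FIN-EQ protocol there. Our protocol has no deadline, and its complete jams form only after a deviation. Deviation-proof medium access with private signals has also been studied in repeated games with throughput payoffs \cite{PPS10}.

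We borrow several standard tools. That all obedient behaviours must be equally costly was observed in \cite{CGNRS16,CMS18}. We achieve this by keeping track of a promised continuation cost, as is customary in repeated games and dynamic contracts \cite{APS90,SS87}. Passing from finite to infinite horizons is in the spirit of \cite{FL83}. Frames that shrink with the backlog are classical for obedient users \cite{S83,GT92,BFHKL05}, and we claim no novelty for the schedule of Section~\ref{sec:eff} as an algorithm.

\section{The Model and Definitions}

\paragraph{Game structure.} We use the model of \cite{CMS18}. There are $n\geq2$ players, $k\geq1$ channels, and slots $1,2,\dots$; \textit{time $t$} is the end of slot $t$. The players know $n$, $k$ and the slot number, and initially all are \textit{pending}. In each slot a pending player chooses an action in $A=\{0,1,\dots,k\}$, where $0$ is silence and $a\geq 1$ is a transmission on channel $a$. A \textit{cell} is a pair of a slot and a channel. A player \textit{succeeds}, and leaves, when she is the only pending player to use some cell. Her \textit{latency} is the slot in which this happens. The \textit{finishing time} is the largest latency.

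\paragraph{Transmission protocols.} With acknowledgement-based feedback, a pending player knows only her own past actions, which form her \textit{history} $h\in A^t$. A \textit{protocol} maps histories to distributions on $A$. It is \textit{anonymous} if all players use the same map.

We let a player continue to draw actions after she has left, without executing them. An anonymous protocol then induces a distribution $\mu$ on \textit{sequences} $x\in A^{\mathbb N}$, which the players sample independently. Any $n$ sequences, or $n$ histories of equal length, determine a \textit{run} of the game. We write $x_{\leq t}$ for the prefix of length $t$. A history is \textit{consistent} if it has positive probability under $\mu$, and a sequence is consistent if all its prefixes are.

\paragraph{Individual utility.} Fix a player, Alice, and let the others follow $\mu$. For $h\in A^t$, let $S(h)$ be the probability that Alice is pending at time $t$ if she plays $h$. This depends only on the first $t$ coordinates of $\mu$. If she plays the sequence $y$, her expected latency is
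\begin{equation}\label{eq:C}
C(y)=\sum_{u\geq0}S(y_{\leq u}).
\end{equation}
Conditioned on being pending with history $h=y_{\leq t}$, it is
\begin{equation}\label{eq:cond}
t+\frac{1}{S(h)}\Big(C(y)-\sum_{u<t}S(h_{\leq u})\Big).
\end{equation}
For a randomized strategy these quantities are averaged over $y$.

\paragraph{Equilibria.} An anonymous protocol is an \textit{equilibrium} if, after every history $h$ with $S(h)>0$, following it minimizes Alice's conditional expected latency. It is \textit{FIN-EQ} if in addition its expected latency is finite.

\paragraph{Efficiency.} A protocol is \textit{efficient} if its finishing time is $\Theta(n/k)$ with high probability, that is, with probability tending to $1$ as $n\to\infty$. All asymptotic estimates in this paper are uniform in $k$.

\section{FIN-EQ Protocols for Two or More Channels}\label{sec:exist}

\subsection{A sufficient condition for equilibrium}

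The following lemma, a variant of Lemma~1 of \cite{CMS18}, lets us work with distributions instead of decision rules.

\begin{lemma}\label{lem:nash}
Suppose that $V=\mathbb E_{x\sim\mu}[C(x)]$ is finite and that $C(y)\geq V$ for every sequence $y$. Then $\mu$ is induced by a FIN-EQ protocol with expected latency $V$.
\end{lemma}

\begin{proof}
After a consistent history $h$, play $a$ with probability $\mu(ha)/\mu(h)$. This induces $\mu$, whatever is prescribed elsewhere. The hypotheses give $C=V$ almost surely, so by (\ref{eq:cond}) this behaviour is optimal after $h$.

By (\ref{eq:C}), $C$ is lower semicontinuous on the compact space $A^{\mathbb N}$. It therefore attains a minimum $C^*(h)$ on the extensions of any history $h$. After an inconsistent $h$, play the least $a$ with $C^*(ha)=C^*(h)$. The sequence generated from $h$ by this rule is a limit of sequences of cost $C^*(h)$. By lower semicontinuity it also has cost $C^*(h)$. \qed
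\end{proof}

\subsection{Existence for any number of players}

\begin{theorem}\label{thm:exist}
For $k\geq2$ channels and $n\geq 2$ players there is an acknowledgement-based FIN-EQ protocol with expected latency at most $\beta=(1-1/k)^{-(n-1)}$.
\end{theorem}

\begin{proof}
For an integer $H$, consider the game in which each player chooses in which of the first $H$ slots to transmit, every transmission goes to an independent uniformly random channel, and the cost is the latency truncated at $H$. A finite symmetric game has a symmetric mixed equilibrium \cite{N51}. Let $\mu_H$ be the distribution induced by one, extended by silence, and let $S_H$ be the corresponding function $S$. Along a subsequence, the probabilities of all histories converge to those of some distribution $\mu$, and then $S_H(h)\to S(h)$ for every $h$.

Permuting the channels in one slot preserves $\mu_H$. Hence $S_H(h)$ depends only on the slots in which $h$ transmits, and Alice gains nothing by choosing channels herself. Moreover, whatever the past, each of her transmissions succeeds with probability at least $1/\beta$. Compare the equilibrium with following a sequence $y$ up to time $r$ and transmitting in every later slot. For $t,r\leq H$ we get
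\[
\sum_{u<t}\mathbb E_{x\sim\mu_H}[S_H(x_{\leq u})]\ \leq\ \sum_{u<r}S_H(y_{\leq u})+\beta S_H(y_{\leq r}).
\]
Letting $H\to\infty$ and then $t\to\infty$ gives
\[
V:=\mathbb E_{x\sim\mu}[C(x)]\ \leq\ \sum_{u<r}S(y_{\leq u})+\beta S(y_{\leq r}).
\]
The case $r=0$ yields $V\leq\beta$. If $C(y)<\infty$, then $S(y_{\leq r})\to0$, and so $V\leq C(y)$. Lemma~\ref{lem:nash} applies. \qed
\end{proof}

\section{Turning Framed Protocols into Equilibria}\label{sec:main}

Throughout this section $k\geq1$ and $n\geq5k$. We construct a distribution under which every consistent sequence costs exactly $V$ and no sequence costs less.

\subsection{Framed protocols}

A \textit{schedule} is a sequence $\ell=(\ell_1,\ell_2,\dots)$ of integers with $4\leq\ell_j\leq n-1$. It divides time into consecutive \textit{frames}, and we number the slots of frame $j$ by $0,\dots,\ell_j-1$.

\begin{tcolorbox}
\textbf{\underline{Protocol $f^{\ell}$}}: In frame $j$, transmit in one of the $k\ell_j$ cells, chosen uniformly at random and independently of the past.
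\end{tcolorbox}

Let $s_j$ be the probability under $f^\ell$ that a given player is pending after $j$ frames. Every attempt succeeds with probability at least $(3/4)^{n-1}$, so $s_j\to0$ geometrically and
\[
V_\ell=\sum_{j\geq1}\ell_js_{j-1}<\infty .
\]
The outcome of a frame depends only on which pending players choose equal cells. By permuting cells, we see that $S(h)=s_j$ for every consistent history $h$ of $j$ frames.

A \textit{pattern} in an interval of slots is a set of cells, at most one per slot. The next lemma says that, whatever pattern Alice uses in a frame, the others may happen to choose cells with which nobody succeeds.

\begin{lemma}\label{lem:frame}
For every pattern $Y$ in frame $j$ there is a list of $n-1$ cells of that frame such that:
\begin{enumerate}
\item[(a)] every cell of $Y$ occurs, and every other cell that occurs does so at least twice;
\item[(b)] both an even and an odd slot occur;
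\item[(c)] if $|Y|\geq2$, then at least two cells occur exactly once.
\end{enumerate}
\end{lemma}

\begin{proof}
If $Y=\emptyset$, take two copies of a cell in an even slot and $n-3\geq2$ copies of a cell in an odd slot. If $|Y|\geq3$ and $Y$ meets slots of both parities, list the $|Y|\leq n-1$ cells of $Y$ and fill up with copies of one of them.

Otherwise $1\leq|Y|\leq\max\{2,\lceil\ell_j/2\rceil\}$. This maximum is less than $\ell_j$ and at most $n-3$. List the cells of $Y$ and fill up with at least two copies of one cell in a slot that $Y$ does not use. If $Y$ misses a parity, choose a slot of that parity. \qed
\end{proof}

In particular, under $f^\ell$ we have $S(h)>0$ for every history $h$.

\subsection{The equilibrium protocol}

Fix a schedule $\ell$, a number $V>V_\ell$ and an integer $F_0$. The \textit{balance} of a history $h$ of length $t$ is
\[
R(h)=V-\sum_{u<t}S(h_{\leq u}).
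\]
Along a sequence $y$ the balance decreases to $V-C(y)$.

\paragraph{Opening and classes.} The protocol begins with $F$ frames of $f^\ell$, called the \textit{opening}; $F$ is chosen below. If a history has exactly one transmission in each of these frames, its \textit{class} is the sum modulo $4$ of the slot numbers of these transmissions.

\paragraph{Blocks.} After the opening, time is divided into \textit{blocks} of six slots. Slots $0,1,2,3$ of a block are \textit{class slots}, and slots $4,5$ are \textit{test slots}. A pattern in a block is \textit{standard for class $c$} if it avoids slot $c$, uses at least one class slot, and uses at most one test slot.

\paragraph{Rosters and periods.} There are $n-1$ \textit{roles}, numbered $1,\dots,n-1$. A \textit{roster} assigns two roles to each channel, using $2k$ distinct roles in all. Enumerate the rosters as $1,\dots,P$. A \textit{cycle} consists of $P$ blocks, and a \textit{period} consists of $n$ cycles. Put
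\[
\Lambda=6nP,\qquad \delta=(k+1)^{-6n^2},\qquad B=\Lambda/\delta .
\]
Thus a period has $\Lambda$ slots. These three numbers depend only on $n$ and $k$.

\paragraph{Length of the opening.} We choose $F\geq F_0$ so large that:
\begin{enumerate}
\item[(O1)] $F\geq3(n-2)$;
\item[(O2)] $Bs_F\leq V-V_\ell$;
\item[(O3)] every history that covers the opening and has positive balance transmits at least $n-1$ times in the opening.
\end{enumerate}
To see that (O3) can be met, let $\sigma(t)>0$ be the minimum of $S$ over all histories of length $t$, under $f^\ell$. Put $t_0=0$ and $t_{j+1}=t_j+\lceil V/\sigma(t_j)\rceil$. Silence does not change $S$, so a history that is silent from time $t_j$ to time $t_{j+1}$ has balance at most $0$. Hence it suffices that the opening has at least $t_{n-1}$ slots.

\begin{definition}
Let $t$ be the end of the opening or of a block. A \emph{team} of length $t$ is a tuple $z=(z_1,\dots,z_{n-1})$ of histories of length $t$, its \emph{members}, with two properties. Each member can be produced by a player who follows the protocol and never takes a role, and there are three classes that contain at least $k$ members each. The team is a \emph{witness} against a history $h$ of length $t$ if:
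\begin{enumerate}
\item[(W1)] nobody succeeds in the run of $(h,z)$;
\item[(W2)] for every consistent history $x$ of length $t$, some member succeeds in the run of $(x,z)$;
\item[(W3)] in every block in which $h$ transmits, some cell is used by exactly one member.
\end{enumerate}
An \emph{offence} is a history that has positive balance and a witness.
\end{definition}

We order offences by length, breaking ties lexicographically, and fix one witness for each.

\begin{tcolorbox}[breakable]
\textbf{\underline{Protocol $g$}}: Follow $f^\ell$ for $F$ frames. In each later block, independently draw a uniformly random standard pattern for your class, and play it unless instructed otherwise below. The time after the opening is divided into \textit{rounds}, each with three parts.

\smallskip
\textbf{1. A plain period}, with no further instructions.

\smallskip
\textbf{2. Four settlement phases}, one for each class $c$. At the start of each period of phase $c$, a player of class $c$ whose history satisfies
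\[
R(h)\geq(B+\Lambda)S(h)
\]
\textit{waits}: she is silent throughout that period. The phase has $1+\lfloor V/(\Lambda\sigma)\rfloor$ periods, where $\sigma$ is the minimum of $S$ over the consistent histories at its start.

\smallskip
\textbf{3. A trial.} Take the first untried offence whose length is at most the current time, and let $z$ be its witness. If there is none, skip this part. A player privately takes at most one role for the trial. She takes role $i$ with probability $1/n$ for each $i$ such that $z_i$ is a prefix of her history, and no role with the remaining probability.

Every slot of the trial has a roster. Class slot $c$ always has a fixed roster of roles $i$ for which $z_i$ is not of class $c$. Both test slots of the $j$-th block of each cycle have roster $j$. In a slot whose roster contains her role, a player overwrites her drawn action and transmits on the channel assigned to that role.

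The trial has $\lceil V/(\Lambda\eta)\rceil$ periods. Here $\eta=(\theta/n)^{n-1}$, and $\theta$ is the least probability of a consistent history at the start of the trial.
\end{tcolorbox}

The definition is a recursion on time: every quantity used at time $t$ depends only on the protocol up to time $t$. We have $\sigma>0$ because all players may draw the same history. The rosters for the class slots exist because at least $2k$ members of a team lie outside any given class.

From now on $\mu$, $S$, $C$ and $R$ refer to $g$. The choice of rosters gives the following property.
\begin{equation}\label{eq:avoid}
\text{A consistent sequence of class $c$ never uses slot $c$ of a block.}
\end{equation}

\subsection{The cost of consistent sequences}

Call a role \textit{vacant} if no pending player holds it. We first show that a trial with a vacant role is harmless, however long it is.

\begin{lemma}\label{lem:progress}
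Consider a period from time $t$ to time $t+\Lambda$, and let Alice play a fixed sequence $y$. Assume that in every block of the period $y$ uses a standard pattern. In a trial she may instead be the holder of one fixed role, with her standard patterns overwritten accordingly. If the period lies in a trial, assume also that almost surely some role is vacant at time $t$. Then
\[
S(y_{\leq t+\Lambda})\leq(1-\delta)S(y_{\leq t}).
\]
\end{lemma}

\begin{proof}
Let $\gamma=(k+1)^{-6n}$. Condition on everything up to the start of a cycle, including the roles, and suppose that Alice is pending. We claim that somebody succeeds in the cycle with probability at least $\gamma$.

There are $(k+1)^6$ patterns in a block, so any prescribed draws of standard patterns by the other players in one block have probability at least $\gamma$. It suffices to find a block of the cycle, and draws for it, that produce a success provided that none has occurred earlier in the cycle.

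If every other player has left or is waiting, Alice succeeds in the first block. Otherwise let Bob be another pending player who is not waiting. There are three cases.

\textit{The period is not in a trial.} In the first block Alice uses at most one of the two test cells on channel $1$. Let Bob draw a pattern containing one that she does not use, and let all others draw patterns without test cells. Bob is alone in that cell.

\textit{The period is in a trial, and some role $r$ has exactly one pending holder.} Let $b$ be a vacant role, and choose a block whose test roster assigns $b$ and $r$ to channel $1$. Let all players other than Alice draw patterns without test cells. The holder of $r$ uses both test cells on channel $1$, and the other roles on the roster use other channels. If Alice is not this holder, she uses at most one of these two cells. So the holder is alone in one of them.

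\textit{The period is in a trial, and no role has exactly one pending holder.} Then at least $n-1-\lfloor n/2\rfloor\geq2$ roles are vacant, because $n\geq5$. Choose a block whose test roster assigns two vacant roles to channel $1$ and omits Bob's role, if he has one. This is possible since $n-1\geq2k+1$. The draws of the first case again leave Bob alone in a cell.

This proves the claim. Hence, with probability at least $\gamma^n=\delta$, each of the $n$ cycles either contains a success or begins after Alice has left. In that event Alice has left by the end of the period. \qed
\end{proof}

\begin{lemma}\label{lem:equal}
Every consistent sequence $x$ has $C(x)=V$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:progress} applies to every period in which $x$ does not wait. To check this in a trial, fix a choice of role, or of no role, under which $x$ can be produced up to the end of the period. If no role were vacant, then $n-1$ different pending players would have histories beginning with $z_1,\dots,z_{n-1}$. The history of the remaining player is almost surely consistent, which contradicts (W2).

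Write $R$ and $S$ for the values at the current prefix of $x$. We show by induction that $R\geq BS$ at every period boundary. At the end of the opening, (O2) gives
\[
R\ \geq\ V-\sum_{j\leq F}\ell_js_{j-1}\ \geq\ V-V_\ell\ \geq\ Bs_F=BS .
\]
Let $R'$ and $S'$ be the values one period later. If $x$ waits, then $S'=S$ and $R'=R-\Lambda S\geq BS'$, by the waiting rule. Otherwise
\[
R'\ \geq\ R-\Lambda S\ \geq\ (B-\Lambda)S=B(1-\delta)S\ \geq\ BS'.
\]
In particular, the balance is never negative.

Waiting through a whole settlement phase would lower the balance by more than $V$. So every settlement phase for the class of $x$ contains a period at whose start $R<(B+\Lambda)S$. Every round contains a plain period, so $S\to0$. Since the balance is non-increasing, it tends to $0$, which means that $C(x)=V$. \qed
\end{proof}

\subsection{The cost of inconsistent sequences}

The next two lemmata show that, whatever Alice does, some team can collide with her for as long as we like.

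\begin{lemma}\label{lem:opening}
For every history $h$ ending with the opening there is a team $z$ such that nobody succeeds in the run of $(h,z)$. If $h$ transmits at least twice in some frame, then $z$ can be chosen to be a witness against $h$.
\end{lemma}

\begin{proof}
In each frame, distribute the list of Lemma~\ref{lem:frame} among the $n-1$ members. By part (a) nobody succeeds, however we distribute it.

By (O1) we may reserve three frames for each $i\leq n-2$. In these frames give members $i$ and $n-1$ two entries whose slots have different parity. Exchanging the two entries changes the class of member $i$ by $\pm1$ modulo $4$, and affects no other member except $n-1$. The subset sums of three numbers from $\{1,-1\}$ are four consecutive integers. We can therefore prescribe the classes of members $1,\dots,n-2$ freely. Since $n-2\geq3k$, we obtain a team.

If $h$ transmits at least twice in a frame, then by part (c) two members have cells in it that no other member uses. A consistent history transmits only once in that frame, so in its run with $z$ one of these two members succeeds by the end of the frame. This is (W2), and (W3) is vacuous. \qed
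\end{proof}

\begin{lemma}\label{lem:block}
Let $z$ be a team and let $Y$ be any pattern in the next block. Then $z$ extends over this block to a team such that:
\begin{enumerate}
\item[(a)] every cell of $Y$ is used by a member, and every other cell of the block that is used by a member is used by at least two.
\end{enumerate}
If some class $c$ contains no member, the extension can be chosen so that in addition:
\begin{enumerate}
\item[(b)] if $Y\neq\emptyset$, some cell of the block is used by exactly one member;
\item[(c)] for every pattern $X\neq Y$ that avoids slot $c$, some cell belongs to exactly one of the $n$ patterns given by $X$ and the members.
\end{enumerate}
\end{lemma}

\begin{proof}
The members take no roles. Those that must wait are silent. The others, which we call \textit{active}, may use any standard patterns for their classes. Only one class waits at a time, so there are active members $p$ and $q$ of different classes $c_p$ and $c_q$. To \textit{cover} a cell means to give it to $q$ if it lies in slot $c_p$ or slot $5$, and to $p$ otherwise.

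Suppose first that some class $c$ has no member and that $Y$ avoids slot $c$. Let all active members use channel $1$ in slot $c$, and cover every cell of $Y$. The resulting patterns are standard. Each cell of $Y$ has exactly one member, and the only other cell in use lies in slot $c$ and contains $p$ and $q$. This gives (a) and (b). For (c), take any cell in the symmetric difference of $X$ and $Y$.

In all other cases, let $d$ and $d'$ be the two class slots other than $c_p$ and $c_q$. If some class $c$ has no member, take $d'=c$. All transmissions in a slot will use the channel of $Y$ in that slot, or channel $1$ if $Y$ avoids the slot.
\begin{itemize}
\item Every active member that is not of class $d$ transmits in slot $d$. This includes $p$ and $q$.
\item If there are active members of class $d$, they and $q$ transmit in slot $c_p$.
\item Every cell of $Y$ that is still unused is covered.
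\end{itemize}
These patterns are standard and satisfy (a). If class $c$ has no member, then in the present case $Y$ has a cell in slot $c=d'$, and $p$ is the only member in it. This cell gives both (b) and (c). \qed
\end{proof}

Lemma~\ref{lem:opening} and repeated use of Lemma~\ref{lem:block}(a) show that
\begin{equation}\label{eq:pos}
S(h)>0\quad\text{for every history } h .
\end{equation}
We now prove that every profitable deviation would leave evidence, whether it adds, moves or omits transmissions.

\begin{lemma}\label{lem:detect}
If $y$ is inconsistent and $C(y)<V$, then some prefix of $y$ is an offence.
\end{lemma}

\begin{proof}
Every prefix of $y$ has positive balance, and by (\ref{eq:pos}) $y$ transmits infinitely often. If $y$ transmits at least twice in a frame of the opening, we are done by Lemma~\ref{lem:opening}. So assume that it transmits at most once in each. By (O3), it transmits in at least $n-1$ of these frames.

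\textit{Step 1: filling in the silent frames.} We add one transmission to each frame of the opening in which $y$ is silent, so that the resulting sequence $\hat y$ is still inconsistent. If there is no such frame, take $\hat y=y$. Otherwise we can give $\hat y$ any class, since every frame has at least four slots. Consider the pattern of $y$ in the first block, which lies in a plain period. If it uses some class slot, give $\hat y$ the class with that number. If it uses none, any class will do. In both cases this pattern is not standard for the class of $\hat y$, so $\hat y$ is inconsistent. Let $c$ denote the class of $\hat y$.

\textit{Step 2: a team for the opening.} Choose $o_1,\dots,o_{n-1}\in\{1,2,3\}$ so that each value occurs at least $k$ times and $\sum_io_i\equiv0\pmod4$. To do so, start with $k$ copies of each value. If at least two entries remain, the last two can correct the sum. Otherwise $k=1$ and $n=5$, and we take $(1,2,3,2)$.

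Reserve for each member $i$ a different frame in which $y$ transmits, say in slot $a_i$. In that frame member $i$ uses the cell of $y$, and all other members share one cell whose slot number is congruent to $a_i-o_i$ modulo $4$. In every unreserved frame, all members use the cell of $\hat y$. Member $i$ then has class
\[
c-\sum_{j\neq i}o_j\equiv c+o_i\pmod 4 .
\]
So we have a team $z$ with no member of class $c$, and nobody succeeds in its run with $y$ during the opening.

Suppose that $x$ is consistent and that nobody succeeds during the opening in the run of $(x,z)$. In a reserved frame, $x$ must use the cell of the lone member. In any other frame, it must use the only cell occupied by the team. Hence $x$ agrees with $\hat y$ on the opening, and has class $c$.

\textit{Step 3: extending the team.} Extend $z$ block by block by Lemma~\ref{lem:block}, taking for $Y$ the pattern of $y$. By parts (a) and (b), properties (W1) and (W3) hold at the end of every block. By part (c) and (\ref{eq:avoid}), if $x$ is consistent and nobody has succeeded in the run of $(x,z)$ by the end of a block, then $x$ agrees with $\hat y$ up to that time.

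Let $t'$ be the end of a block such that $\hat y_{\leq t'}$ is inconsistent. For every consistent $x$, somebody succeeds by time $t'$ in the run of $(x,z)$. Let $t$ be the end of a later block in which $y$ transmits. If no member has succeeded before this block, then the player using $x$ has left, and part (b) provides a member who succeeds in this block. Thus (W2) holds at time $t$, and $y_{\leq t}$ is an offence. \qed
\end{proof}

\begin{lemma}\label{lem:punish}
If some prefix of $y$ is an offence, then $C(y)\geq V$.
\end{lemma}

\begin{proof}
Only finitely many offences precede this one in our order, so it is tried in some round. Let $z$ be its witness. By (W1) and Lemma~\ref{lem:block}(a), we can extend $z$ up to the start of that trial so that nobody succeeds in its run with $y$.

With probability at least $(\theta/n)^{n-1}=\eta$, for every $i$ the $i$-th opponent of Alice draws the extension of $z_i$ and takes role $i$. Then every cell of the trial is used by two role holders, so nobody succeeds during the trial. The trial has at least $V/\eta$ slots, and (\ref{eq:C}) gives $C(y)\geq V$. \qed
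\end{proof}

Finally, no history condemns a player to infinite expected latency.

\begin{lemma}\label{lem:finite}
Every history has an extension $y$ with $C(y)<\infty$.
\end{lemma}

\begin{proof}
Extend the history to the end $t$ of some block. By (\ref{eq:pos}), the minimum $\sigma$ of $S$ over all histories of length $t$ is positive. Let $t'\geq t+V/\sigma$ be the end of a round. Let $y$ be silent from time $t$ to time $t'$ and use one fixed standard pattern in every later block. We regard Alice as holding no role.

An offence of length at least $t'$ has positive balance, so it transmits in some block between $t$ and $t'$. By (W3), some cell of that block is used by exactly one member of its witness. If Alice's opponents draw the members of this witness, then one of them succeeds by time $t'$, because Alice is silent. Hence some role is vacant throughout the trial of such an offence.

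Only finitely many offences are shorter than $t'$. After time $t'$ and after their trials, Lemma~\ref{lem:progress} applies to every period. So $S(y_{\leq u})$ decays geometrically in $u$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $k\geq1$ and $n\geq5k$. For every schedule $\ell$, every $V>V_\ell$ and every $F_0$, there is an acknowledgement-based FIN-EQ protocol with expected latency exactly $V$ whose play in the first $F_0$ frames is distributed as under $f^\ell$. Its conditional expected latency is finite after every history.
\end{theorem}

\begin{proof}
Under $g$, every consistent sequence costs $V$, by Lemma~\ref{lem:equal}. An inconsistent sequence of cost less than $V$ would begin with an offence, by Lemma~\ref{lem:detect}, which contradicts Lemma~\ref{lem:punish}. Lemma~\ref{lem:nash} now gives the equilibrium. It is optimal after every history, so the last assertion follows from Lemma~\ref{lem:finite}, (\ref{eq:cond}) and (\ref{eq:pos}). \qed
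\end{proof}

\section{Efficient FIN-EQ Protocols}\label{sec:eff}

By Theorem~\ref{thm:main}, it remains to choose a good schedule for obedient players. We use McDiarmid's inequality \cite{M89} in the following form. If a function of $m$ independent variables changes by at most $2$ when one variable changes, then it exceeds its mean by more than $d$ with probability at most $\exp(-d^2/(2m))$.

\begin{lemma}\label{lem:schedule}
For $n\geq5k$ there is a schedule $\ell$ with
\[
V_\ell\leq\Big(\frac{e^2}{2e-1}+o(1)\Big)\frac nk+O(1)\qquad\text{and}\qquad\sum_{j\geq0}s_j=O(1),
\]
under which $f^\ell$ finishes within $(e+o(1))n/k+O(\log\log n)$ slots with probability $1-o(1)$.
\end{lemma}

\begin{proof}
The length $\ell^*=\lceil(n-1)/k\rceil$ lies between $4$ and $n-1$. In a frame of this length every pending player succeeds with probability at least $(1-\frac1{n-1})^{n-1}\geq\frac14$. For bounded $n$, use this length throughout. For large $n$, put $\varepsilon=1/\ln n$ and $\rho=1-1/e+\varepsilon$, and use three stages.

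\textit{Stage 1.} Let $m_j=\rho^{j-1}n$, and let $J=O(\log\log n)$ be the least index with $m_{J+1}\leq\varepsilon^2n$. For $j\leq J$ take $\ell_j=\max\{4,\lceil(m_j-1)/k\rceil\}$.

Suppose that at most $m_j$ players are pending before frame $j$. The frame has $M\geq m_j-1$ cells, so each of them succeeds with probability at least $(1-1/M)^M\geq1/e-\varepsilon/2$. Changing one player's cell changes the number of failures by at most $2$. Hence more than $m_{j+1}$ players remain with probability at most $\exp(-\varepsilon^2m_j/8)\leq\exp(-\varepsilon^4n/8)$.

\textit{Stage 2.} Let $M_i=2^{-i}\varepsilon n$, $a_0=\varepsilon$ and $a_{i+1}=2a_i^{3/2}$, so that $4a_i=(4\varepsilon)^{(3/2)^i}$. Let $I=O(\log\log n)$ be the least index with $a_IM_I<1$. For $i=0,\dots,I-1$, use a frame of length $\max\{4,\lceil M_i/k\rceil\}$.

If at most $a_iM_i$ players are pending before this frame, the expected number of failures is at most $a_i^2M_i$. By Markov's inequality, more than $a_{i+1}M_{i+1}=a_i^{3/2}M_i$ players remain with probability at most $\sqrt{a_i}$.

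\textit{Stage 3.} All later frames have length $\ell^*$.

For large $n$ all these lengths lie between $4$ and $n-1$. Let $\pi$ be the probability that one of the bounds on the number of pending players in the first two stages is exceeded. Summing the estimates above gives $\pi=O(\sqrt\varepsilon)$. If no bound is exceeded, all players succeed in these two stages, whose total length is
\[
L\ \leq\ \Big(\frac1{1-\rho}+2\varepsilon\Big)\frac nk+4(J+I)=(e+o(1))\frac nk+O(\log\log n).
\]

By symmetry, $s_j$ is the expected fraction of pending players. This fraction is at most $\rho^{j-1}+\pi$ before frame $j$ of Stage~1, at most $\varepsilon^2+\pi$ during Stage~2, and at most $\pi$ at the start of Stage~3. Therefore
\[
V_\ell\ \leq\ \sum_{j\geq1}\Big(\rho^{j-1}\frac nk+4\Big)\rho^{j-1}+(\varepsilon^2+\pi)L+4\pi\ell^*,
\]
and
\[
\sum_{j\geq 0} s_j\ \leq\ \frac1{1-\rho}+(\varepsilon^2+\pi)(J+I)+4\pi .
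\]
Since $\sqrt\varepsilon\log\log n\to0$ and $1/(1-\rho^2)\to e^2/(2e-1)$, the lemma follows. \qed
\end{proof}

\begin{theorem}\label{thm:eff}
For $k\geq1$ channels and $n\geq5k$ players there is an acknowledgement-based FIN-EQ protocol with expected latency at most $1.67\,n/k+O(1)$, whose finishing time is at most $(e+o(1))n/k+O(\log\log n)$ with probability $1-o(1)$. In particular, it is efficient if $k=O(n/\log\log n)$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} to the schedule of Lemma~\ref{lem:schedule}. Take $V=V_\ell+1$, and take $F_0$ so large that the first $F_0$ frames cover the stated finishing time. Finally, $e^2/(2e-1)<1.67$. \qed
\end{proof}

\begin{corollary}\label{cor:all}
For all $n\geq2$ and $k\geq1$ with $(n,k)\notin\{(3,1),(4,1)\}$, there is an acknowledgement-based FIN-EQ protocol with expected latency at most $1.67\,n/k+O(1)$.
\end{corollary}

\begin{proof}
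Theorem~\ref{thm:eff} covers $n\geq5k$. If $k\geq2$ and $n<5k$, Theorem~\ref{thm:exist} gives expected latency at most $(1-1/k)^{-5k}\leq4^5$. For two players on one channel, \cite{CGNRS16} gives an anonymous acknowledgement-based equilibrium with expected latency $3$. \qed
\end{proof}

\begin{corollary}\label{cor:cost}
Suppose that a player's cost is her latency plus $\kappa\geq0$ times the number of her attempts. For $n\geq5k$ there is an anonymous acknowledgement-based equilibrium with expected cost $O(n/k+\kappa)$ and with the finishing time guarantee of Theorem~\ref{thm:eff}.
\end{corollary}

\begin{proof}
In the definitions of $C$ and $R$, multiply the term for time $u$ by $1+\kappa$ whenever the player transmits in slot $u+1$. Put $V_\ell=\sum_j(\ell_j+\kappa)s_{j-1}$ and $B=(1+\kappa)\Lambda/\delta$.

In the proof of Lemma~\ref{lem:equal}, a waiting period still lowers the balance by $\Lambda S$, and any other period lowers it by at most $(1+\kappa)\Lambda S=B\delta S$. So the induction is unchanged. Lemma~\ref{lem:nash} and the remaining arguments of Section~\ref{sec:main} use only that every slot costs a pending player between $1$ and $1+\kappa$. By Lemma~\ref{lem:schedule}, the new value of $V_\ell$ is $O(n/k+\kappa)$. \qed
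\end{proof}

\section{Open Problems}

The existence of an acknowledgement-based FIN-EQ protocol is now undecided in only two cases, namely three and four players on one channel. Our trials fail there. With four players, for instance, two roles with two holders each already jam the channel, and this can happen without any deviation.

We bound the expected latency, and the finishing time with high probability. For the expected finishing time we have only the trivial bound $nV$, because a few unlucky players may wait for very long. It would be interesting to make this quantity linear as well.

Finally, our threats rely on exact knowledge of $n$ and on players who care about extremely unlikely delays. How long must the threats of an equilibrium with linear expected latency be, and does such an equilibrium exist when $n$ is known only approximately?

\end{document}
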